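# Multiplier curves and second-order necessary conditions for multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective fractional problems with continuous data and a cone constraint in normed spaces, taking approximations as generalized derivatives. At a local weak solution, every first-order approximation, bounded or not, yields a continuous curve of unit multipliers and operators along which the Fritz John equation holds in the limit, for countably many prescribed directions at once. For convex approximations this condition is the strongest possible in two cases: when the decision space is finite dimensional and the constraint map vanishes at the solution, and when that space is separable and the approximation is bounded. Assuming bounded first-order parts, we also prove a second-order multiplier rule that needs no differentiability, polyhedrality, constraint qualification or 2-calmness of the denominators.

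**Keywords** Multiobjective fractional programming · Unbounded approximations · Weak solutions · Multiplier curves · Second-order conditions

**Mathematics Subject Classification** 90C32 · 90C29 · 90C46

## 1 Introduction

The approximations of Jourani and Thibault (1993) describe a map at one point by a set of linear operators. This set may be unbounded, so maps that are not even calm are covered. Khanh and Tung (2015) applied them to multiobjective fractional programming. Their Theorem 4.1 gives, for each direction, a multiplier depending on that direction. It assumes asymptotically p-compact approximations, bounded for the numerators and denominators. Their second-order necessary conditions also require a polyhedral ordering cone and 2-calm denominators, whose derivatives therefore vanish.

Direction-independent multipliers are known in several other settings. Halkin (1974) obtained them from Brouwer's theorem for continuous data differentiable at the solution. Ioffe (1993) and Bachir and Lyu (2023) used Michel–Penot subdifferentials and modified Dini derivatives, respectively. Compact sets of matrices are covered by the open mapping theorems for quasi differential quotients in Palladino and Rampazzo (2020), which build on work of Sussmann. For unbounded sets, the closest result we know is the finite-dimensional rule of Luc (2002). It needs an upper semicontinuous pseudo-Jacobian map and has an alternative involving recession matrices, which can hold automatically (Remark 4.2).

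At second order, Gutiérrez et al. (2010) and Khanh and Tuan (2013) assume first-order differentiability. Chen et al. (2024) treat locally Lipschitz fractional problems under an Abadie-type condition.

These results leave open what an unbounded or noncompact approximation says about optimality. Theorem 4.1 below gives a necessary condition, in the form of a curve of multipliers, with no boundedness or compactness assumption. Theorem 4.2 proves its converse in the two cases named in the abstract. Even in the plane, a sequence of multipliers carries strictly less information than a curve (Example 4.3). Theorem 5.1 is the second-order rule. Unlike Khanh and Tung, we assume that all data are continuous near the solution. Example 4.2 shows that this cannot be omitted.

Section 2 fixes the notation, and Sect. 3 collects properties of approximations. First- and second-order conditions occupy Sects. 4 and 5.

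## 2 Preliminaries

Let $X,Y$ be real normed spaces. Let $C\subsetneq\mathbb R^m$ and $K\subseteq Y$ be closed convex cones with $\operatorname{int}C\ne\emptyset$. We write $B_X$ for the closed unit ball and $\operatorname{co}$ for the convex hull. The spaces of continuous linear and bilinear maps are $L(X,Y)$ and $B(X,X,Y)$. The problem is
$$
\min\ \varphi(x):=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big)\quad\text{s.t.}\quad h(x)\in-K, \tag{P}
$$
where $f_i,g_i:X\to\mathbb R$, $h:X\to Y$, and each $g_i$ is continuous and nowhere zero. A feasible $x_0$ is a *local weak solution* if $\varphi(x)-\varphi(x_0)\notin-\operatorname{int}C$ for all feasible $x$ near $x_0$.

Give $Z:=\mathbb R^m\times Y$ the norm $(|a|^2+\|y\|^2)^{1/2}$. Put $D:=C\times K$, and let $\Lambda$ be the set of unit vectors in the positive polar cone $D^*=C^*\times K^*$. For a feasible $x_0$ we use the parametric functions of Dinkelbach (1967),
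$$
\psi_i(x):=\frac{f_i(x)-\varphi_i(x_0)g_i(x)}{g_i(x_0)},
$$
and set $z_0:=(0,h(x_0))\in-D$,
$$
H(u):=(\psi(x_0+u),h(x_0+u)),\qquad F(u):=(\varphi(x_0+u)-\varphi(x_0),h(x_0+u)).
$$
A *scaling* is an operator $\Theta(a,y)=(\theta_1a_1,\dots,\theta_ma_m,y)$ on $Z$ with all $\theta_i>0$. Every scaling fixes $z_0$. If $\Theta_g(u)$ is the scaling with $\theta_i=g_i(x_0)/g_i(x_0+u)$, then
$$
F(u)=\Theta_g(u)H(u). \tag{1}
$$
Fix a unit vector $e\in\operatorname{int}C\times\{0\}$. At a local weak solution, all $u$ near $0$ satisfy
$$
F(u)+\delta e\notin-D\quad\text{for every }\delta>0. \tag{2}
$$

**Definition 2.1** Let $G$ map $X$ into a normed space $V$.

(i) (Jourani and Thibault 1993) A nonempty set $A\subseteq L(X,V)$ is a *first-order approximation* of $G$ at $x_0$ if $\operatorname{dist}(G(x_0+u)-G(x_0),Au)=o(\|u\|)$.

(ii) A set $J\subseteq L(X,V)\times B(X,X,V)$ is a *joint second-order approximation* of $G$ at $x_0$ if one can choose $(M_u,N_u)\in J$ such that
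$$
G(x_0+u)=G(x_0)+M_uu+N_u(u,u)+o(\|u\|^2),\qquad N_u(u,u)=o(\|u\|).
$$
The set of first components of $J$ is denoted by $J^1$.

Let $(A,B)$ be a second-order approximation in the sense used by Khanh and Tung (2015). Then $A\times B$ satisfies (ii) whenever $B$ is bounded or $A$ is a singleton.

We need the following parametric form of Kakutani's fixed point theorem.

**Theorem 2.1** (Browder 1960; Mas-Colell 1974) *Let $W$ be a nonempty compact convex subset of a finite-dimensional space. Let $T:[0,n]\times W\rightrightarrows W$ have closed graph and nonempty convex values. Then $\{(\tau,w)\mid w\in T(\tau,w)\}$ contains a connected set meeting both $\{0\}\times W$ and $\{n\}\times W$.*

## 3 Properties and calculus rules of approximations

If $A_{f_i},A_{g_i},A_h$ are arbitrary first-order approximations at $x_0$, then by linearity $A_\varphi\times A_h$ is one for $(\psi,h)$, where
$$
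A_\varphi:=\prod_{i=1}^m\frac{g_i(x_0)A_{f_i}-f_i(x_0)A_{g_i}}{g_i^2(x_0)}.
$$
This is the set appearing in Theorem 4.1 of Khanh and Tung (2015). We allow any approximation of $(\psi,h)$.

The first proposition is the standard selection argument of Browder (1968).

**Proposition 3.1** *Let $\Omega$ be a metric space and $\Gamma$ a subset of a normed space $V$. For each $p\in\Omega$, let $\Gamma(p)\subseteq V$ be a convex set meeting $\Gamma$. Suppose that $\{p\mid\gamma\in\Gamma(p)\}$ is open for every $\gamma\in\Gamma$. Then there is a continuous map $p\mapsto\gamma(p)\in\Gamma(p)\cap\operatorname{co}\Gamma$.*

*Proof* These open sets cover $\Omega$. Take a locally finite partition of unity $(\chi_\gamma)_{\gamma\in\Gamma}$ subordinate to them, and use $p\mapsto\sum_\gamma\chi_\gamma(p)\gamma$. □

Next comes a quotient rule for denominators that need not be 2-calm.

**Proposition 3.2** *Let $J$ be a joint second-order approximation of $(\psi,h)$ at $x_0$ with $J^1$ bounded. Let $A_g$ be a bounded first-order approximation of $g=(g_1,\dots,g_m)$ at $x_0$. For $((P,Q),(R,S))\in J$ and $b\in A_g$, define*
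$$
R^b_i(u,w):=R_i(u,w)-\frac{(P_iu)(b_iw)}{g_i(x_0)}. \tag{3}
$$
*Then the set $J_g$ of all pairs $((P,Q),(R^b,S))$ is a joint second-order approximation of $(\varphi,h)$ at $x_0$.*

*Proof* For $x=x_0+u$, choose elements of $J$ and $A_g$ as in Definition 2.1. Then
$$
\Delta_i:=\frac{g_i(x)}{g_i(x_0)}-1=\frac{b_iu}{g_i(x_0)}+o(\|u\|),\qquad \psi_i(x)=P_iu+o(\|u\|),
$$
and both quantities are $O(\|u\|)$. Hence
$$
\varphi_i(x)-\varphi_i(x_0)=\frac{\psi_i(x)}{1+\Delta_i}=\psi_i(x)-\psi_i(x)\Delta_i+O(\|u\|^3)=P_iu+R_i^b(u,u)+o(\|u\|^2).
$$
Moreover, $R^b(u,u)=R(u,u)+O(\|u\|^2)=o(\|u\|)$. □

Compactness will enter only in the corollaries. Call a set of linear maps, or of pairs as above, *p-precompact* if it is norm bounded and its values at each fixed argument form a totally bounded set. The bounded asymptotically p-compact sets of Khanh and Tung (2015) have this property. We write p-clco for the pointwise closure of the convex hull, with values taken in the completion of $Z$.

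**Proposition 3.3** *Suppose that $\operatorname{int}K\ne\emptyset$ or $\dim Y<\infty$, and let $A\subseteq L(X,Z)$ be p-precompact. Every net $(\lambda_\alpha,M_\alpha)$ in $\Lambda\times\operatorname{co}A$ has a subnet along which $\lambda_\alpha\to\lambda\in D^*\setminus\{0\}$ in the weak-star topology, $M_\alpha\to M\in\text{p-clco}\,A$ pointwise, and $\langle\lambda_\alpha,M_\alpha u\rangle\to\langle\lambda,Mu\rangle$ for all $u$. The same holds for p-precompact sets of pairs.*

*Proof* Convex hulls of totally bounded sets are totally bounded. The subnet therefore exists by the theorems of Alaoglu and Tychonoff. The pairings converge because $\|\lambda_\alpha\|=1$. If $\dim Y<\infty$, clearly $\lambda\ne0$. If $k+\rho B_Y\subseteq K$ with $\rho>0$, then $\langle d^*,k\rangle\ge\rho\|d^*\|$ for $d^*\in K^*$, which again excludes $\lambda=0$. □

## 4 First-order optimality conditions

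We start with a lemma on continuous maps that avoid $-D$. No relation between $G$ and $L$ is assumed in it.

**Lemma 4.1** (i) *Let $W\subseteq X$ be nonempty, compact, convex and finite dimensional. Let $G:W\to Z\setminus(-D)$ and $L:W\to L(X,Z)$ be continuous. Then there are $w\in W$ and $\lambda\in\Lambda$ with*
$$
\langle\lambda,G(w)+L(w)(w'-w)\rangle>0\quad\text{for all }w'\in W.
$$

(ii) *Let $(W_\tau)_{\tau\ge0}$ be an increasing, Hausdorff continuous family of such sets in $B_X$, and put $\Omega:=[0,\infty)\times B_X$. Let $G:\Omega\to Z\setminus(-D)$ and $L:\Omega\to L(X,Z)$ be continuous. Then there are norm continuous curves $p(s)=(\tau(s),w(s))\in\Omega$ and $\lambda(s)\in\Lambda$, $s\ge0$, such that $\tau(s)\to\infty$ and*
$$
\langle\lambda(s),G(p(s))+L(p(s))(w'-w(s))\rangle>0\quad\text{for all }w'\in W_{\tau(s)}.
$$

*Proof* By strict separation, for every nonempty compact convex set disjoint from $-D$ there is $\lambda\in\Lambda$ that is positive on it.

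(i) The map $w\mapsto\{w'\in W\mid G(w)+L(w)(w'-w)\in-D\}$ has closed graph, convex values and no fixed point. By Kakutani's theorem one of its values is empty. Separation at that point gives $\lambda$.

(ii) For $p=(\tau,w)$, write $\ell_p(w'):=G(p)+L(p)(w'-w)$ and
$$
T(p):=\operatorname*{argmin}_{w'\in W_\tau}\operatorname{dist}(\ell_p(w'),-D),\qquad \Sigma:=\{p\in\Omega\mid w\in T(p)\}.
$$
The values of $T$ are nonempty and convex, and its graph is closed by Berge's maximum theorem. Thus $\Sigma\cap\{\tau\le n\}$ is a compact subset of $[0,n]\times W_n$. By Theorem 2.1, it contains a connected set meeting the levels $\tau=0$ and $\tau=n$.

The function
$$
\Phi(\lambda,p):=\min_{w'\in W_\tau}\langle\lambda,\ell_p(w')\rangle
$$
is continuous in $p$, and concave and positively homogeneous in $\lambda$. Hence
$$
O:=\{p\in\Omega\mid\Phi(\lambda,p)>0\text{ for some }\lambda\in D^*\}
$$
is open in $\Omega$. At $p\in\Sigma$, the minimal distance defining $T(p)$ is $\operatorname{dist}(G(p),-D)>0$. Separation therefore gives $\Sigma\subseteq O$.

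Cover each compact set $\Sigma\cap\{n\le\tau\le n+1\}$ by finitely many relatively open balls of $\Omega$ that are centered in that set, have radius at most one, and lie in $O$. Only finitely many of all these balls meet any given set $\{\tau\le n\}$. Regard the balls as vertices of a graph, joining two when they intersect. This graph is locally finite.

For every $n$, the connected set found above yields a chain from a ball meeting $\tau=0$ to a ball meeting $\tau=n$. Since only finitely many balls meet $\tau=0$, some component of the graph is infinite. König's lemma gives an infinite sequence of distinct balls in which consecutive ones intersect. The balls are convex, so joining points of successive intersections by segments produces a continuous curve $p(s)$ in $O$ with $\tau(s)\to\infty$.

Finally, apply Proposition 3.1 on $[0,\infty)$ with $\Gamma=D^*$ and $\Gamma(s)=\{\lambda\mid\Phi(\lambda,p(s))>0\}$. The resulting selection never vanishes, and we normalize it. □

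**Definition 4.1** Let $A\subseteq L(X,Z)$ and $U\subseteq X$. A *multiplier curve for $(A,z_0)$ on $U$* is a norm continuous map $s\mapsto(\lambda(s),\Theta(s),M(s))$, $s\ge0$, where $\lambda(s)\in\Lambda$, $\Theta(s)$ is a scaling and $M(s)\in\operatorname{co}A$, such that, as $s\to\infty$,
$$
\Theta(s)\to I,\qquad\langle\lambda(s),z_0\rangle\to0,\qquad\langle\lambda(s),\Theta(s)M(s)u\rangle\to0\quad\text{for all }u\in U.
$$

**Theorem 4.1** (Necessary condition) *Let $f$ and $h$ be continuous near a local weak solution $x_0$ of* (P)*, and let $A$ be any first-order approximation of $(\psi,h)$ at $x_0$. Then $(A,z_0)$ has a multiplier curve on every countable set $U\subseteq X$.*

*If $\dim X<\infty$, or if $X$ is separable and $A$ is bounded, it has a multiplier curve on $X$.*

*Proof* We may assume that $U=\{u_1,u_2,\dots\}\subseteq B_X$. The sets
$$
W_\tau:=\Big\{\sum_{k\ge1}2^{-k}\xi_ku_k\ \Big|\ |\xi_k|\le\min\{1,\max\{\tau-k,0\}\}\Big\}
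$$
satisfy the assumptions of Lemma 4.1(ii).

Choose $r>0$ such that, on $rB_X$, the map $H$ is continuous, (2) holds, $\|\Theta_g(u)\|\le2$, and $\operatorname{dist}(H(u)-z_0,Au)\le\|u\|$. Write $t=t(\tau):=r/(1+\tau)$. The function
$$
\tau\mapsto\sup_{w\in B_X}t^{-1}\operatorname{dist}(H(tw)-z_0,tAw)
$$
is bounded and tends to zero. It therefore has a continuous strict majorant $\varepsilon(\tau)$ tending to zero. Proposition 3.1 gives a continuous $M:\Omega\to\operatorname{co}A$ with
$$
\|H(tw)-z_0-tM(p)w\|<t\varepsilon(\tau)\quad\text{for all }p=(\tau,w)\in\Omega.
$$
Define
$$
\Theta(p):=\Theta_g(tw),\qquad L(p):=\Theta(p)M(p),\qquad G(p):=t^{-1}F(tw)+\varepsilon(\tau)e.
$$
By (2), $G$ avoids $-D$. By (1),
$$
\|G(p)-L(p)w-t^{-1}z_0\|\le3\varepsilon(\tau).
$$
Along the curves given by Lemma 4.1(ii), we thus have
$$
t^{-1}\langle\lambda,z_0\rangle+\langle\lambda,L(p)w'\rangle>-3\varepsilon(\tau)\quad\text{for all }w'\in W_\tau.
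$$
When $\tau\ge k+1$ we can take $w'=\pm2^{-k}u_k$. Since $\langle\lambda,z_0\rangle\le0$, this gives
$$
t^{-1}|\langle\lambda,z_0\rangle|+2^{-k}|\langle\lambda,\Theta(p)M(p)u_k\rangle|<3\varepsilon(\tau).
$$
Hence $(\lambda(s),\Theta(p(s)),M(p(s)))$ is a multiplier curve on $U$.

For the last assertion, take for $U$ a basis in the first case and a dense sequence in the second. In the second case the functionals $\lambda\circ\Theta M$ are uniformly bounded, so the convergence extends to $X$. □

**Remark 4.1** One may take $\Theta\equiv I$ if the $\mathbb R^m$-components of the operators in $A$ are bounded, because then $\|(\Theta-I)M\|\to0$. One may also do so if $C=\mathbb R^m_+$, by replacing $\lambda$ with $\lambda\circ\Theta/\|\lambda\circ\Theta\|$.

The next theorem shows that, in the cases it covers, nothing more can be deduced from a convex approximation.

**Theorem 4.2** (Exactness) *Let $A\subseteq L(X,Z)$ be nonempty and convex, $x_0\in X$, $y_0\in-K$ and $z_0=(0,y_0)$. Assume one of the following:*

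(a) *$\dim X<\infty$ and $y_0=0$;*

(b) *$X$ is separable and $A$ is bounded.*

*Then $(A,z_0)$ has a multiplier curve on $X$ if and only if there is a problem* (P) *with continuous data such that $h(x_0)=y_0$, $A$ is a first-order approximation of $(\psi,h)$ at $x_0$, and $x_0$ is a local weak solution.*

*Proof* The "if" part is Theorem 4.1. Conversely, take a multiplier curve and put
$$
\rho(s,u):=|\langle\lambda(s),z_0+\Theta(s)M(s)u\rangle|.
$$
We first construct a continuous $\sigma:X\setminus\{0\}\to[0,\infty)$ such that, as $u\to0$,
$$
\sigma(u)\to\infty,\qquad M(\sigma(u))u\to0,\qquad\rho(\sigma(u),u)=o(\|u\|). \tag{4}
$$

*Case* (a). The function $\mu(s):=(1+s)(1+\max_{[0,s]}\|M\|)$ is continuous and increases strictly to infinity. Set $\sigma(u):=\mu^{-1}(\max\{\mu(0),1/\|u\|\})$. Then $\sigma(u)\to\infty$, and $\|M(\sigma(u))u\|\le1/(1+\sigma(u))$ for small $u$. The last property in (4) holds because $z_0=0$ and, $X$ being finite dimensional, $\|\lambda(s)\circ\Theta(s)M(s)\|\to0$.

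*Case* (b). For $u\neq0$, the set
$$
\Gamma(u):=\Big\{\sigma>1/\|u\|\ \Big|\ \sup_{s\ge\sigma}\rho(s,u)<\|u\|^2\Big\}
$$
is a nonempty interval. For fixed $\sigma$, the supremum is Lipschitz in $u$, since $\Theta(s)M(s)$ is bounded. Proposition 3.1 gives a continuous selection, and it satisfies (4).

Proposition 3.1 also gives a continuous curve $z(s)\in2B_Z$ with $\langle\lambda(s),z(s)\rangle>1$. Let $\theta_i(s)$ be the factors of $\Theta(s)$. For $u\ne0$ and $s=\sigma(u)$, define
$$
(f,h)(x_0+u):=z_0+M(s)u+\big(\rho(s,u)+\|u\|^2\big)\Theta(s)^{-1}z(s),\qquad g_i(x_0+u):=1/\theta_i(s).
$$
Put $(f,h)(x_0):=z_0$ and $g_i(x_0):=1$. Then $\psi=f$. By (4), the data are continuous and $A$ is a first-order approximation of $(\psi,h)$. By (1),
$$
\langle\lambda(s),F(u)\rangle\ge-\rho(s,u)+\rho(s,u)+\|u\|^2>0.
$$
So $F(u)\notin-D$ for all $u\ne0$, and $x_0$ is a weak solution. □

For polyhedral $K$, the requirement $y_0=0$ is only a normalization. One discards the inactive inequalities and replaces $h$ by $h-h(x_0)$.

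Under compactness, the curve can be replaced by a point.

**Corollary 4.1** *In Theorem 4.1, let $X$ be arbitrary, $A$ be p-precompact, and $\operatorname{int}K\ne\emptyset$ or $\dim Y<\infty$. Then there are $(c^*,d^*)\in C^*\times K^*\setminus\{(0,0)\}$ and $(P,Q)\in\text{p-clco}\,A$ with*
$$
c^*\circ P+d^*\circ Q=0,\qquad\langle d^*,h(x_0)\rangle=0.
$$

*Proof* Let $U\subseteq X$ be finite and $\eta>0$. Theorem 4.1 and Remark 4.1 give $(\lambda,M)\in\Lambda\times\operatorname{co}A$ with $|\langle\lambda,z_0\rangle|<\eta$ and $|\langle\lambda,Mu\rangle|<\eta$ for $u\in U$. Apply Proposition 3.3 to the net indexed by $(U,\eta)$. □

In particular, $\sup_{(P,Q)\in A}(\langle c^*,Pu\rangle+\langle d^*,Qu\rangle)\ge0$ for every $u$. Thus, for continuous data and bounded $A_h$, a single multiplier serves all directions in Theorem 4.1 of Khanh and Tung (2015). In finite dimensions, the corollary is essentially a consequence of the open mapping results in Palladino and Rampazzo (2020).

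**Remark 4.2** Let $X$ and $Y$ be finite dimensional. Passing to a limit along a multiplier curve, after dividing by $\|M(s)\|$ if necessary, gives $\lambda\circ M=0$ with $\lambda\in\Lambda$. Here $M$ either lies in $\operatorname{cl}\operatorname{co}A$ or is a nonzero recession direction of that set. This is the type of conclusion in Luc (2002).

If $A=A_\varphi\times A_h$ with $A_\varphi$ bounded and $A_h$ unbounded, the second alternative always holds, with $\lambda=(c^*,0)$. Theorem 4.1 remains informative. For instance, let $X=Y=\mathbb R$, $C=K=\mathbb R_+$ and $A=\{-1\}\times(-\infty,-1]$. Then $\|\lambda\circ M\|\ge1$ on $\Lambda\times A$, so no multiplier curve exists.

For unbounded $A_h$, Theorem 4.1 of Khanh and Tung (2015) fails as printed, so some asymptotic formulation is needed.

**Example 4.1** Let $X=\mathbb R$, $C=\mathbb R_+$, $K=\mathbb R^2_+$, $f(x)=-x$, $g=1$, and
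$$
h(x)=(-\sqrt x,\,x^{3/2})\ \text{ for }x>0,\qquad h(x)=(-x,-x)\ \text{ for }x\le0.
$$
The only feasible point is $x_0=0$. The closed set $A_h=\{(-s,-1/s)\mid s\ge1\}$ is an approximation of $h$: take $s=x^{-1/2}$ for small $x>0$ and $s=1$ for $x\le0$. For $u=1$, we have $-c^*u+\langle d^*,Qu\rangle<0$ for all $Q\in A_h$ and all nonzero $(c^*,d^*)\ge0$, contrary to the cited statement. A multiplier curve is given by $\lambda=(0,0,1)$, $\Theta=I$ and $M=(-1,-s,-1/s)$, $s\ge1$.

The next example shows both the gain from a common multiplier and the need for continuity.

**Example 4.2** Consider the unconstrained problem with $X=\mathbb R^2$, $x_0=0$, $g=(1,1)$, $C=C^*=\{a\mid|a_1|\le a_2\}$ and $f_2(x)=x_2/2$. Let $A$ consist of the maps $u\mapsto(u_1+\beta u_2,\,u_2/2)$ with $|\beta|\le1$. All of them are invertible. By Corollary 4.1, $x_0$ is not a local weak solution for any continuous $f_1$ compatible with $A$, such as $x_1+x_2\sin(1/x_2)$ extended by continuity.

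For each $u$, however, some $\beta(u)=\pm1$ gives $|u_1+\beta(u)u_2|=|u_1|+|u_2|$. The direction-dependent condition therefore holds with $c^*=(\pm1,1)$ and does not reject $x_0$. Moreover, for the discontinuous function $f_1(x)=x_1+\beta(x)x_2$, the set $A$ is still an approximation and $x_0$ is a weak solution.

We now show that curves reject points that sequences of multipliers accept.

**Example 4.3** Let $X=\mathbb R^2$, $m=1$, $Y=\mathbb R$, $C=K=\mathbb R_+$ and $z_0=0$. Put
$$
v_n:=(1,-1/n)^T,\qquad M_n:=n^{-1}I+100n^4v_nv_n^T,\qquad A:=\operatorname{co}\{M_n\mid n\ge1\}.
$$
If $\lambda_n\in\Lambda$ is proportional to $(1/n,1)$, then $\|\lambda_n\circ M_n\|=1/n\to0$. Nevertheless, no multiplier curve exists on $X$.

To see this, consider the relatively open sets
$$
O_n:=\{(c,d)\in\Lambda\mid|c-d/n|<1/(10n^2)\}.
$$
On each of them $d>1/2$. A point of $O_n\cap O_k$ with $k>n$ would satisfy $1/(4n^2)\le d(1/n-1/k)<1/(5n^2)$, so the sets are pairwise disjoint.

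Suppose that a curve exists. By Remark 4.1, take $\Theta=I$. Then $\lambda^TM\lambda\to0$ along the curve, where $\lambda=(c,d)^T$. Since $M(s)$ is a convex combination of the $M_n$, some $n=n(s)$ satisfies
$$
1/n+100n^4(c-d/n)^2\le\lambda^TM\lambda.
$$
Hence $n(s)\to\infty$, and $\lambda(s)\in O_{n(s)}$ for large $s$. But a tail of the curve is connected and must stay in one $O_n$, a contradiction. So $x_0$ is not a local weak solution of any continuous problem with this approximation and $h(x_0)=0$.

Finally, the scalings, which record the effect of the denominators, cannot be dropped in general.

**Example 4.4** Let $X=\mathbb R$, $Y=\{0\}$, $C^*=\{c\in\mathbb R^2\mid c_1\ge c_2\ge0\}$ and $A=\{(s,1-s)\mid s\ge2\}$. For unit $c\in C^*$,
$$
c\circ M=s(c_1-c_2)+c_2\ge c_1\ge1/\sqrt2,
$$
so there is no multiplier curve with $\Theta=I$. Yet $c=(1,1)/\sqrt2$ and $\theta=(1-1/s,1)$ give $c\circ\Theta M=0$. By Theorem 4.2, $A$ occurs at a weak solution of a continuous fractional problem.

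## 5 Second-order optimality conditions

Throughout this section we make the following assumption.

**(A)** The maps $f$ and $h$ are continuous near $x_0$; $J$ is a joint second-order approximation of $(\psi,h)$ at $x_0$ with $J^1$ bounded; and $g$ has a bounded first-order approximation $A_g$ at $x_0$.

Let $J_g$ be the set of Proposition 3.2. Its set of first components is again $J^1$.

### 5.1 The case of arbitrary second-order parts

Call a sequence of nonzero vectors $u_n\to0$ *critical* if
$$
\sup_{M\in J^1}\operatorname{dist}(z_0+Mu_n,-D)=o(\|u_n\|).
$$
The directions $u_n/\|u_n\|$ need not converge. For smooth data, second-order conditions along sequences appear in Gfrerer (2006).

**Theorem 5.1** (Necessary condition) *Assume* (A)*. Let $x_0$ be a local weak solution of* (P)*, $(u_n)$ be critical, and $E\subseteq X$ be a finite-dimensional subspace. Then there are $\lambda_n\in\Lambda$, $(M_n,N_n)\in\operatorname{co}J_g$ and $w_n=u_n+o(\|u_n\|)$ such that*
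$$
\|\lambda_n\circ M_n|_E\|\to0,\qquad\langle\lambda_n,z_0\rangle\to0,\qquad
\liminf_{n\to\infty}\frac{\langle\lambda_n,z_0+M_nu_n+N_n(w_n,w_n)\rangle}{\|u_n\|^2}\ge0.
$$

*Proof* Put $t_n:=\|u_n\|$. By criticality and Proposition 3.2, there are $\varepsilon_n\in(0,1)$ tending to zero with two properties for large $n$. First, $\operatorname{dist}(z_0+Mu_n,-D)\le\varepsilon_nt_n$ for all $M\in J^1$, hence for all $M\in\operatorname{co}J^1$. Second, for each $w\in2t_nB_X$ some $(M,N)\in J_g$ satisfies
$$
\|F(w)-z_0-Mw-N(w,w)\|<\varepsilon_nt_n^2,\qquad\|N(w,w)\|<\varepsilon_nt_n. \tag{5}
$$
On $W:=u_n+\sqrt{\varepsilon_n}\,t_nB_E$, Proposition 3.1 gives a continuous choice $(M(w),N(w))\in\operatorname{co}J_g$ satisfying (5).

By (2), Lemma 4.1(i) applies to $G=F+\varepsilon_nt_n^2e$ and $L=M(\cdot)$. It gives $w_n\in W$ and $\lambda_n\in\Lambda$. With $(M_n,N_n):=(M(w_n),N(w_n))$, we get from (5)
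$$
\langle\lambda_n,z_0+M_nw'+N_n(w_n,w_n)\rangle>-2\varepsilon_nt_n^2\quad\text{for all }w'\in W.
$$
Let $\kappa_n$ be the left side at $w'=u_n$. Then
$$
\sqrt{\varepsilon_n}\,t_n\|\lambda_n\circ M_n|_E\|-2\varepsilon_nt_n^2<\kappa_n\le2\varepsilon_nt_n.
$$
The lower bound comes from minimizing over $w'$. The upper bound uses $\lambda_n\in\Lambda$, the first property of $\varepsilon_n$, and (5).

It follows that $\|\lambda_n\circ M_n|_E\|\le2\sqrt{\varepsilon_n}(1+t_n)$ and $\kappa_n/t_n^2>-2\varepsilon_n$. Finally, $\kappa_n$, $M_nu_n$ and $N_n(w_n,w_n)$ tend to zero, so $\langle\lambda_n,z_0\rangle\to0$. □

Criticality must be imposed on the approximation, and not merely on the data. The unconstrained problem with $f=0$ and $g=1$ on $\mathbb R$ has the approximation $J=[-1,1]\times\{-1\}$ at $0$, although every point is optimal and the second-order part is negative. The pointwise rule below would fail for this $J$ if only the data were required to be critical.

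### 5.2 The case of p-precompact approximations

For $v\ne0$ and a fixed sequence $t_n\downarrow0$, set
$$
\mathcal T(v):=\Big\{z\in Z\ \Big|\ \sup_{M\in J^1}\operatorname{dist}\big(z_0+t_nMv+\tfrac12t_n^2z,-D\big)=o(t_n^2)\Big\}.
$$
If $J^1v$ is a singleton, this is the second-order tangent set of $-D$ along $(t_n)$. If $z_0+tJ^1v\subseteq-D$ for some $t>0$, then $0\in\mathcal T(v)$.

**Corollary 5.1** *Assume* (A)*, with $J$ p-precompact and with $\operatorname{int}K\ne\emptyset$ or $\dim Y<\infty$. If $x_0$ is a local weak solution of* (P) *and $\mathcal T(v)\ne\emptyset$, then there are $\lambda\in D^*\setminus\{0\}$ and $(M,N)\in\text{p-clco}\,J_g$ such that*
$$
\lambda\circ M=0,\qquad\langle\lambda,z_0\rangle=0,\qquad2\langle\lambda,N(v,v)\rangle\ge\sup_{z\in\mathcal T(v)}\langle\lambda,z\rangle.
$$

*Proof* The correction in (3) is bounded and takes values in $\mathbb R^m$, so $J_g$ is p-precompact. Since $\mathcal T(v)\neq\emptyset$, the sequence $u_n=t_nv$ is critical. Apply Theorem 5.1 with a given $E$.

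By boundedness, $t_n^{-2}N_n(w_n,w_n)-N_n(v,v)\to0$. For $z\in\mathcal T(v)$, convexity of the distance gives
$$
\langle\lambda_n,z_0+t_nM_nv\rangle\le-\tfrac12t_n^2\langle\lambda_n,z\rangle+o(t_n^2).
$$
Hence $\liminf_n\langle\lambda_n,2N_n(v,v)-z\rangle\ge0$.

Thus, for each $E$, each finite $\mathcal T_0\subseteq\mathcal T(v)$ and each $\eta>0$, some element of $\Lambda\times\operatorname{co}J_g$ satisfies the three conclusions on $E$ and $\mathcal T_0$ with error at most $\eta$. Apply Proposition 3.3 to the resulting net. □

The supremum is the envelope-like term of Kawasaki (1988) and Cominetti (1990), obtained here without differentiability. Theorems 5.1 and 5.3 of Khanh and Tung (2015) have a different form, and we do not claim to contain them. They test a prescribed constraint multiplier along tangent directions of a subset of the feasible set, and their second-order parts presuppose a stationarity relation. Corollary 5.1 produces the multiplier and its stationarity together with the second-order inequality.

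**Example 5.1** Let $X=\mathbb R^2$, $x_0=0$, $C=\{a\mid|a_1|\le a_2\}$ and $K=\mathbb R_+$. Near $0$, let
$$
f(x)=(x_1,\,-x_1+x_2+x_1^2),\qquad g(x)=(1+x_1+|x_2|,\,1),
$$
$$
h(x)=-x_1^2-x_2\big(3+\sin(1/\|x\|)\big),\qquad h(0)=0.
$$
The denominator $g_1$ is not 2-calm, and $h$ is neither differentiable at $0$ nor Lipschitz near it. We have $\psi=f$. Take for $J$ the pairs
$$
Mu=(u_1,\,-u_1+u_2,\,-qu_2),\quad q\in[2,4],\qquad N(u,w)=(0,\,u_1w_1,\,-u_1w_1),
$$
and for $A_g$ the two maps $u\mapsto(u_1\pm u_2,0)$.

The equation $\lambda\circ M=0$ holds for $\lambda\in D^*\setminus\{0\}$ exactly when $\lambda$ is a positive multiple of $(1,1,1/q)$. So the first-order rule is satisfied. For $v=(1,0)$ we have $Mv\in-D$, hence $0\in\mathcal T(v)$. By (3), every element of $\text{p-clco}\,J_g$ has $N(v,v)=(-1,1,-1)$, whose pairing with $(1,1,1/q)$ is $-1/q<0$. By Corollary 5.1, $x_0$ is not a local weak solution.

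The correction (3) is decisive here. If $g$ is replaced by $(1,1)$, then $\psi$ is unchanged. But $f_1+f_2\ge x_1^2/2$ at feasible points near $0$, so $x_0$ becomes a local weak solution.

## 6 Conclusion

For continuous data, every first-order approximation at a local weak solution of (P) carries a multiplier curve on each countable set of directions. For convex approximations this condition is exact when $X$ is finite dimensional and $h(x_0)=0$, and when $X$ is separable and the approximation is bounded. With bounded first-order parts, the same method gives a second-order multiplier rule for nondifferentiable numerators, denominators and constraints. We have not obtained a converse for unbounded approximations in infinite dimensions, nor one at second order.

## References

Bachir M, Lyu R (2023) Multiplier rules for Dini-derivatives in a topological vector space. arXiv:2305.06765

Browder FE (1960) On continuity of fixed points under deformations of continuous mappings. Summa Brasil Math 4:183–191

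Browder FE (1968) The fixed point theory of multi-valued mappings in topological vector spaces. Math Ann 177:283–301

Chen J, Liu L, Lv Y, Ghosh D, Yao JC (2024) Second-order strong optimality and second-order duality for nonsmooth constrained multiobjective fractional programming problems. Preprint, Optimization Online

Cominetti R (1990) Metric regularity, tangent sets, and second-order optimality conditions. Appl Math Optim 21:265–287

Dinkelbach W (1967) On nonlinear fractional programming. Manag Sci 13:492–498

Gfrerer H (2006) Second-order optimality conditions for scalar and vector optimization problems in Banach spaces. SIAM J Control Optim 45:972–997

Gutiérrez C, Jiménez B, Novo V (2010) On second-order Fritz John type optimality conditions in nonsmooth multiobjective programming. Math Program 123:199–223

Halkin H (1974) Implicit functions and optimization problems without continuous differentiability of the data. SIAM J Control 12:229–236

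Ioffe AD (1993) A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Math Program 58:137–145

Jourani A, Thibault L (1993) Approximations and metric regularity in mathematical programming in Banach spaces. Math Oper Res 18:390–400

Kawasaki H (1988) An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math Program 41:73–96

Khanh PQ, Tuan ND (2013) Second-order optimality conditions with the envelope-like effect for nonsmooth vector optimization in infinite dimensions. Nonlinear Anal 77:130–148

Khanh PQ, Tung LT (2015) First- and second-order optimality conditions for multiobjective fractional programming. TOP 23:419–440

Luc DT (2002) A multiplier rule for multiobjective programming problems with continuous data. SIAM J Optim 13:168–178

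Mas-Colell A (1974) A note on a theorem of F. Browder. Math Program 6:229–233

Palladino M, Rampazzo F (2020) A geometrically based criterion to avoid infimum gaps in optimal control. J Differ Equ 269:10107–10142
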